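# Deciding the Comparison Principle for Semialgebraic Comparison Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparison principle bounds a function that satisfies a differential inequality by the solutions of a comparison system. Its axiomatization in differential dynamic logic assumes a locally Lipschitz comparison function, although the principle often holds without this. This paper asks whether the *exact* side condition can be expressed in real arithmetic. For continuous semialgebraic comparison functions it can, in every dimension and with time dependence. Validity of the principle is decidable, and for a parametric family an equivalent arithmetic formula is computable. The same holds for the soundness of non-strict comparison invariants when the comparison function is also quasimonotone. The main ingredient is a new theorem on continuous semialgebraic quasimonotone systems: their maximal and minimal solutions do not oscillate at the initial time, and are given there by generalized power series with rational exponents. Quasimonotonicity is essential, since forward uniqueness for general continuous semialgebraic systems is shown to be undecidable.

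## 1 Introduction

Safety proofs for control systems rarely solve the differential equations involved. They select quantities $\mathbf h$ that measure safety and establish an inequality $\dot{\mathbf h}\ge\eta(\mathbf h,t)$. The *comparison principle* then bounds $\mathbf h$ from below by the solutions of $z'=\eta(z,t)$. Panja and Platzer [12] state this principle as an axiom of differential dynamic logic (dL) and build their *comparison invariants* on it. Their side condition asks that $\eta$ be quasimonotone and locally Lipschitz. Both properties are formulas of first-order real arithmetic ($\mathrm{FOL}_{\mathbb R}$), so a prover can check them.

The Lipschitz condition excludes functions as simple as roots, and it is not necessary. This paper asks whether arithmetic can say *exactly* which comparison functions may be used. No condition on the modulus of continuity can do so: for $\eta(z,t)=\sqrt{|z|}-ct$, the principle holds precisely when $c<0$ or $c>1/8$. There is also reason to expect a negative answer. The principle amounts to quasimonotonicity together with forward uniqueness of solutions, and we show that forward uniqueness is undecidable.

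The conjunction of the two properties is nevertheless decidable. A quasimonotone system can have oscillating solutions, but we prove that its largest and smallest solutions are series, and only these two matter. The decision procedure for transseries of Aschenbrenner, van den Dries and van der Hoeven [3] then applies.

**Contributions.** In all of the following, $\eta$ is continuous and semialgebraic.

1. If $\eta$ is quasimonotone, its extremal solutions are generalized power series at the initial time (Theorems 4 and 5).
2. The comparison principle is decidable and has a computable exact side condition in $\mathrm{FOL}_{\mathbb R}$ (Theorem 6). Forward uniqueness alone is undecidable (Theorem 3).
3. For quasimonotone $\eta$, the soundness of comparison invariants $\mathbf h\ge0$ also has a computable exact side condition (Theorem 7).
4. If moreover $\eta$ is time-independent and $\eta(0)=0$, that condition is a short explicit formula (Corollary 1).

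## 2 Background

### 2.1 Comparison Systems

Vectors are ordered componentwise. A *comparison function* is a continuous map $\eta:\mathbb R^n\times\mathbb R\to\mathbb R^n$. It is *semialgebraic* if its graph is defined in $\mathrm{FOL}_{\mathbb R}$. In algorithmic statements the input is such a formula with rational coefficients. The function is *quasimonotone* if
$$x\ge y\ \wedge\ x_i=y_i\quad\Longrightarrow\quad\eta_i(x,t)\ge\eta_i(y,t).$$

A *supersolution* is a continuous $h:[t_0,t_1]\to\mathbb R^n$, locally absolutely continuous on $(t_0,t_1]$, with $h'\ge\eta(h,t)$ almost everywhere. *Subsolutions* satisfy the reverse inequality. The system $z'=\eta(z,t)$ is *forward unique* if solutions that agree at some time agree at all later times at which both exist.

**Theorem 1 (Extremal Solutions [18], [20, §10]).** *Let $\eta$ be a quasimonotone comparison function. For every $(z_0,t_0)$ there are a minimal solution $\underline z$ and a maximal solution $\overline z$ on some $[t_0,t_0+\delta]$ with initial value $z_0$. On their common domain, every supersolution with $h(t_0)\ge z_0$ satisfies $h\ge\underline z$, and every subsolution with $h(t_0)\le z_0$ satisfies $h\le\overline z$.*

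### 2.2 Transseries

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements eventually has constant sign. Let $\mathbb T$ be the ordered differential field of transseries in $x$, with derivation $\partial$. It is real closed, and its constants are the reals.

**Theorem 2 (Transseries).**

1. *$\mathbb T$ is isomorphic over $\mathbb R$ to a Hardy field of analytic germs* [2].
2. *The first-order theory of $\mathbb T$ is decidable, and it has a model whose constants are the real algebraic numbers* [3, §§14.5, 16.6].
3. *Every subset of $\mathbb R^m$ that is definable in $\mathbb T$ is semialgebraic* [3, 16.0.2].

Fix an isomorphism as in (1) and put $t=1/x$, so that transseries become germs at $t=0^+$. Most of the work takes place in the *Hahn field* $\mathbb H\subset\mathbb T$ of series $\sum_e c_et^e$ with real coefficients and well-ordered support in $\mathbb R$. The monomial $t^e$ solves $ty'=ey$, so after rescaling the monomials we may identify it with the function $t^e$.

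The least exponent of $y\ne0$ is written $v(y)$. The bounded elements of $\mathbb H$ form the ring $\mathcal O$, and the infinitesimal ones form its ideal $\mathfrak o$. The operator $\theta=t\,\frac{d}{dt}$ satisfies
$$\theta\mathcal O\subseteq\mathfrak o,\qquad \theta y/y\in v(y)+\mathfrak o\quad(y\neq0).\tag{1}$$
The field $\mathbb H$ is real closed. It is also *spherically complete*: every nested family of balls $\gamma+t^e\mathcal O$ has a common point [3, Ch. 3].

Quantifier elimination gives a *transfer principle*. An $\mathrm{FOL}_{\mathbb R}$ formula with parameters in $\mathbb H$ (or $\mathbb T$) holds in that field if and only if it holds in $\mathbb R$ for all small $t>0$. We use standard semialgebraic geometry over real closed fields freely [6, Ch. 2].

## 3 Comparison Principle

**Definition 1 (Comparison Principle).** A comparison function $\eta$ *satisfies the comparison principle* if, for every supersolution $h$ and solution $z$ on an interval $[t_0,t_1]$, the inequality $h(t_0)\ge z(t_0)$ implies $h\ge z$ throughout.

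The following reformulation is classical.

**Lemma 1.** *A comparison function satisfies the comparison principle if and only if it is quasimonotone and forward unique.*

*Proof.* Assume the principle. Two solutions with the same initial value dominate each other, so they agree. If $x\ge y$ and $x_i=y_i$, then solutions from $x$ and $y$ exist by Peano's theorem and remain ordered. Comparing their $i$-th derivatives at the initial time gives quasimonotonicity.

Conversely, let $t_2$ be the largest time up to which $h\ge z$. By uniqueness, $z$ is the minimal solution at $(z(t_2),t_2)$. Theorem 1 then forces $t_2=t_1$. ∎

**Example 1 (A Threshold).** Let $\eta(z,t)=\sqrt{|z|}-ct$. Solutions are locally unique where $z\ne0$. They are also locally unique where $\eta\neq0$, because the inverse function solves $dt/dz=1/\eta$, which is Lipschitz in $t$. For $c\ne0$ only the origin remains. There the symmetry $z(t)\mapsto r^{-2}z(rt)$ forces both extremal solutions to have the form $wt^2$, where $c=\sqrt{|w|}-2w$. This equation has exactly one root if $c<0$ or $c>1/8$, and several otherwise. The exact side condition is therefore $c<0\vee c>1/8$.

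Lemma 1 does not by itself give an algorithm.

**Theorem 3 (Uniqueness Is Undecidable).** *No algorithm decides whether a given semialgebraic comparison function, of arbitrary dimension, is forward unique.*

*Proof (Sketch).* From an integer polynomial one builds a system in which a solution can leave $0$ only by spiralling, with frequencies that form an integer root of the polynomial. The full proof is in Appendix A.4. ∎

### 3.1 Extremal Solutions

Quasimonotonicity allows any bounded subsolution, however much it oscillates, to be replaced by a series just above it.

**Theorem 4 (Majorization).** *Let $\eta$ be a semialgebraic quasimonotone comparison function. Let $z$ be a bounded $C^1$ germ at $0^+$ with $z'\le\eta(z,t)$, and let $b\in\mathbb H^n$ satisfy $z\le b$. Then there is $p\in\mathbb H^n$ such that, for all small $t>0$,*
$$z\le p\le b\qquad\text{and}\qquad p'\le\eta(p,t).$$

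*Proof (Sketch).* The upper bounds of $z_i$ form a cut in $\mathbb H$, and up to affine changes there are six kinds of cut. For each kind there is an affine rate that a function with this cut must sometimes exceed. Different components may do so at different times. Sliding a monotone semialgebraic path down onto $z$ produces one point of $\mathbb H^n$, above all the cuts, at which the system attains all $n$ rates at once. The rates can then be tuned to dominate the derivative of that point. The full proof is in Appendices A.1–A.3. ∎

**Theorem 5 (Extremal Solutions Are Series).** *Let $\eta$ be a semialgebraic quasimonotone comparison function, and let $z$ be its maximal or minimal solution at $(z_0,t_0)$. Then the germ of $z(t_0+t)$ at $0^+$ lies in $\mathbb H^n$, and all its exponents are rational. For every semialgebraic $F:\mathbb R^{n+1}\to\mathbb R$, the germ $F(z(t_0+t),t)$ is either zero or asymptotic to $ct^e$ with $c\ne0$ and $e\in\mathbb Q$.*

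*Proof.* Translate so that $z_0=0$ and $t_0=0$. Replacing $\eta$ by $-\eta(-z,t)$ if necessary, assume that $z$ is maximal. Since $\eta$ is continuous, $|z_i|\le Ct$ for some real $C$. Theorem 4 with $b_i=Ct$ gives $p\ge z$ in $\mathbb H^n$, which becomes a subsolution on setting $p(0)=0$. Theorem 1 gives $p\le z$. Hence $z=p$.

Let $\ell:\mathbb R\to\mathbb R$ be additive and zero on $\mathbb Q$. The map $\pi:\sum c_et^e\mapsto\sum c_e\exp(\ell(e))\,t^e$ is an automorphism of the ordered differential field $\mathbb H$ that fixes $\mathbb R$ and $t$. By transfer, $\pi(z)$ and $\pi^{-1}(z)$ are solutions with initial value $0$, so both are at most $z$. Thus $\pi$ fixes $z$, and therefore also $F(z,t)\in\mathbb H$. For each irrational $e$ there is such an $\ell$ with $\ell(e)\ne0$, so no irrational exponent occurs. ∎

The conclusion fails for solutions that are not extremal.

**Counterexample 1.** Let $A$ be a cyclic permutation matrix of size three. Put $\eta(z,t)=(4I+A)\operatorname{sat}_t(z/t)$ for $t>0$, and $\eta=0$ otherwise, where $\operatorname{sat}_t$ truncates each component to $[-t,t]$. This function is continuous, semialgebraic and quasimonotone. Its extremal solutions at the origin have all components equal to $\pm\frac52t^2$. The matrix $4I+A$ has the eigenvalue $\zeta=(7+\mathrm i\sqrt3)/2$, with some eigenvector $\xi$. For small $t$, the function $\operatorname{Re}(t^\zeta\xi)$ is another solution, and it changes sign infinitely often.

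### 3.2 The Exact Side Condition

**Theorem 6 (Exact Comparison Principle).** *Let $(\eta_c)_{c\in\mathbb R^m}$ be a family of comparison functions defined by one $\mathrm{FOL}_{\mathbb R}$ formula with rational coefficients. One can compute an $\mathrm{FOL}_{\mathbb R}$ formula $\mathrm{Cmp}(\eta)$, with free variables $c$, that holds exactly when $\eta_c$ satisfies the comparison principle. In particular, the principle is decidable for semialgebraic comparison functions.*

*Proof.* Quasimonotonicity is an $\mathrm{FOL}_{\mathbb R}$ property of $c$. For quasimonotone $\eta_c$, consider the following statement about $\mathbb T$. There are $x$ with $\partial x=1$, constants $z_0,t_0$, and two distinct $y\in\mathbb T^n$ such that
$$y-z_0\text{ is infinitesimal},\qquad -x^2\,\partial y=\eta_c(y,\,t_0+1/x).\tag{2}$$
This is first-order: constants are the zeros of $\partial$, and an element is infinitesimal if its absolute value is below every positive constant.

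By Theorem 2(1) and transfer, witnesses of (2) are germs of two distinct real solutions with the same initial value, where $1/x$ is the elapsed time. Conversely, if forward uniqueness fails, then the extremal solutions at some point have distinct germs. By Theorem 5 they are witnesses of (2). By Lemma 1, the set of $c$ for which the principle holds is thus defined in $\mathbb T$ by a computable formula $\Theta(c)$ without parameters.

By Theorem 2(3), there are an arithmetic formula $\psi$ and constants $d$ such that $\Theta(c)\leftrightarrow\psi(c,d)$ for all constants $c$. The existence of such $d$ is a first-order sentence, so it holds in the model of Theorem 2(2), with algebraic $d$. Algebraic numbers are definable. Hence $\Theta$ is equivalent on the constants to an arithmetic formula with rational coefficients, in that model and therefore in $\mathbb T$. To find one, enumerate all such formulas and test each for equivalence by Theorem 2(2). ∎

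Reading the box modality as ranging over all solutions, Theorem 6 makes the following version of the vector comparison axiom of [12] sound:
$$\begin{aligned}\mathbf h\ge z\wedge\mathrm{Cmp}(\eta)\to\big(&[x'=f(x),\tau'=1\,\&\,Q]\,\dot{\mathbf h}\ge\eta(\mathbf h,\tau)\\&\to[x'=f(x),\tau'=1,z'=\eta(z,\tau)\,\&\,Q]\,\mathbf h\ge z\big).\end{aligned}$$
If $f$ may mention $\eta$, no weaker condition on $\eta$ is sound. Indeed, when $\mathrm{Cmp}(\eta)$ fails, the proof of Lemma 1 gives a violation in which $\mathbf h$ itself solves the comparison system.

## 4 Comparison Invariants

An invariance proof needs less than the full principle, because only the bound $0$ has to be preserved.

**Definition 2 (Admissible).** A comparison function is *admissible* if every supersolution with $h(t_0)\ge0$ satisfies $h\ge0$ throughout.

**Theorem 7 (Exact Comparison Invariants).** *Let $(\eta_c)$ be a family as in Theorem 6 whose members are quasimonotone. One can compute an $\mathrm{FOL}_{\mathbb R}$ formula that holds exactly when $\eta_c$ is admissible.*

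*Proof.* Suppose that a supersolution starts nonnegative and does not remain so. Let $t_0$ be the largest time up to which it is nonnegative. By Theorem 1, the minimal solution at $(0,t_0)$ has a negative component at times arbitrarily close to $t_0$. By Theorem 5, it is a solution of (2) with $z_0=0$ and some $y_i<0$. Conversely, every such solution of (2) violates admissibility. So admissibility is definable in $\mathbb T$ without parameters, and the last paragraph of the proof of Theorem 6 applies. ∎

**Remark 1.** Comparison invariants in [12] are written $\dot{\mathbf h}+\eta(\mathbf h,\tau)\ge0$. In that convention it is $-\eta$ that has to be quasimonotone here. A nondecreasing $\eta$ does not suffice for vectors, since $\eta(\mathbf h)=(h_2,0)$ allows $\mathbf h(t)=(-t,1)$.

**Remark 2 (Control Invariance).** Admissible functions certify control invariance in the usual way. Let $f$ be continuous, $\mathbf h$ be $C^1$, $\mathcal U$ be compact, and each $f(x,\mathcal U)$ be convex. Suppose that for all $(x,t)$ some $u\in\mathcal U$ satisfies $\mathcal L_{f(x,u)}\mathbf h\ge\eta(\mathbf h,t)$. The corresponding velocities form an upper semicontinuous map with nonempty compact convex values. This inclusion has solutions, and they are generated by measurable inputs [5]. Along them $\mathbf h$ is a supersolution, so $\mathbf h\ge0$ is preserved if $\eta$ is admissible. The input will in general vary with time.

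## 5 Special Instance: Time-Independent Functions

Without time dependence, the side condition for invariants can be written down directly.

**Corollary 1.** *Let $\eta$ be a time-independent semialgebraic quasimonotone comparison function with $\eta(0)=0$. Then $\eta$ is admissible if and only if*
$$\exists L>0\ \forall z\ \Big(z\ne0\wedge\bigwedge_i-\tfrac1L\le z_i\le0\ \to\ \bigvee_i\big(z_i<0\wedge\eta_i(z)\ge Lz_i\big)\Big).\tag{3}$$

*Proof.* If $\eta$ is not admissible, the minimal solution $y\in\mathfrak o^n$ at the origin has a negative component. Put $z=\min(y,0)$. Whenever $y_i<0$, quasimonotonicity and (1) give
$$\eta_i(z)\le\eta_i(y)=y_i'\sim v(y_i)\,y_i/t.$$
Thus $\eta_i(z)<Lz_i$ for every real $L$, and (3) fails by transfer.

If (3) fails, there is a semialgebraic curve $z(s)\ne0$ with $-s\le z_i(s)\le0$, such that $\eta_i(z(s))<z_i(s)/s$ whenever $z_i(s)<0$. Put $h(t)=z(t^2)\in\mathbb H^n$. If $h_i<0$, then (1) gives $h_i'>h_i/t^2>\eta_i(h)$. If $h_i=0$, then $h_i'=0=\eta_i(0)\ge\eta_i(h)$. So $h$ is a supersolution that starts at $0$ and has a negative component. ∎

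Formula (3) asks for a linear bound on just one component, which may depend on the point.

**Example 2.** The function $\eta(z)=(\sqrt[3]{z_2},\,z_1^3)$ satisfies neither a Lipschitz nor an Osgood condition. It satisfies (3) with $L=1$, because $|z_2|^{1/3}>|z_1|$ and $|z_1|^3>|z_2|$ cannot both hold. It is therefore admissible. The function $(\sqrt[3]{z_2},\,z_1)$ is not, as the points $(-s,-s^2)$ show.

## 6 Related Work

*Comparison and Uniqueness.* Theorem 1 goes back to Müller, Kamke and Ważewski [18, 20]. For the necessity of quasimonotonicity see Uhl [19]. The uniqueness criteria of Osgood, Nagumo and Kamke [1], and Herzog's criterion for quasimonotone systems [8], are sufficient conditions. The closest exact result is due to Konda, Ames and Coogan [9], who characterize the admissible functions that are scalar and time-independent. Their functions need only be continuous. Ours are semialgebraic, but may have any dimension and depend on time. Describing a monotone system by a single increasing path, as in Lemma 4, is an idea from small-gain theory [7], and (3) has the form of a small-gain condition.

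*Non-oscillation.* For scalar equations non-oscillation is classical; see [17] for a general form. Results for systems need further hypotheses, such as conditions on an irregular singular point [15], regular separation for two equations [10], or a gradient structure [21]. To our knowledge, none was known for extremal solutions of quasimonotone systems. The results of [3, 4] decide whether a system has a solution in a Hardy field, but they do not detect oscillating solutions. Theorem 3 shows that this gap cannot be closed in general, and Theorem 4 closes it for the problems studied here. Encoding integers by zeros of the sine, as in the proof of Theorem 3, goes back to Richardson [14].

*Deductive Verification.* Sogokon et al. [16] introduced vector barrier certificates based on comparison systems. Platzer and Tan [13] give a complete axiomatization of semialgebraic invariants of polynomial ODEs, whose solutions are unique and analytic. Panja and Platzer [12] put the hypotheses on the comparison function inside the logic, which raises the question answered here.

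## 7 Conclusion

For continuous semialgebraic comparison functions, the comparison principle has a computable exact side condition in real arithmetic. So do non-strict comparison invariants with a quasimonotone comparison function. Both results follow from the series form of extremal solutions.

Three questions remain for future work. The algorithm comes with no complexity bound. The axiom of Section 3.2 is justified semantically and has not been derived in the dL calculus. Finally, strict invariants $\mathbf h>0$ are not covered, because they concern solutions that arrive at a singular point, whereas Theorem 5 concerns solutions that leave one.

## References

1. R. P. Agarwal, V. Lakshmikantham. *Uniqueness and Nonuniqueness Criteria for Ordinary Differential Equations*. World Scientific, 1993.
2. M. Aschenbrenner, L. van den Dries. Analytic Hardy fields. arXiv:2311.07352.
3. M. Aschenbrenner, L. van den Dries, J. van der Hoeven. *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton University Press, 2017.
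4. M. Aschenbrenner, L. van den Dries, J. van der Hoeven. The theory of maximal Hardy fields. arXiv:2408.05232.
5. J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.
6. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
7. S. Dashkovskiy, B. Rüffer, F. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM J. Control Optim.* 48, 2010.
8. G. Herzog. On quasimonotone increasing systems of ordinary differential equations. *Portugaliae Math.* 57, 2000.
9. R. Konda, A. D. Ames, S. Coogan. Characterizing safety: minimal control barrier functions from scalar comparison systems. arXiv:1908.09323.
10. O. Le Gal, M. Matusinski, F. Sanz Sánchez. Solutions of definable ODEs with regular separation and dichotomy interlacement versus Hardy. arXiv:2012.06998.
11. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
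12. P. Panja, A. Platzer. Comparison invariants for verifying control invariance. arXiv:2608.24598.
13. A. Platzer, Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67, 2020.
14. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
15. J.-P. Rolin, F. Sanz, R. Schäfke. Quasi-analytic solutions of analytic ordinary differential equations and o-minimal structures. arXiv:math/0505073.
16. A. Sogokon, K. Ghorbal, Y. K. Tan, A. Platzer. Vector barrier certificates and comparison systems. *FM*, 2018.
17. P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
18. J. Szarski. *Differential Inequalities*. PWN, 1965.
19. R. Uhl. Ordinary differential inequalities and quasimonotonicity in ordered topological vector spaces. *Proc. Amer. Math. Soc.* 126, 1998.
20. W. Walter. *Ordinary Differential Equations*. Springer, 1998.
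21. Non-oscillation of real analytic gradient trajectories. Preprint, arXiv:2612.21513.

## A Proofs

All germs are taken at $0^+$. An inequality between germs means that it holds for all small $t>0$.

### A.1 Cuts

A *cut* is a nonempty, proper, upward closed subset of $\mathbb H$. For a continuous germ $g$ put
$$U(g)=\{y\in\mathbb H: g\le y\}.$$
This is a cut if $g$ is bounded. Since $g$ may oscillate, $a\notin U(g)$ says only that $g(t)>a(t)$ for some arbitrarily small values of $t$.

The table lists six cuts, each with an affine function $\phi$ depending on parameters $\lambda,\mu,\nu$. We write $y>\mathfrak o$ if $y$ exceeds every element of $\mathfrak o$, and likewise for $\mathcal O$.

| Type | $y\in U$ if and only if | $\phi(y)$ |
|---|---|---|
| 1 | $y>\mathfrak o$ | $\lambda$ |
| 2 | $y\in\mathcal O$ or $y>\mathcal O$ | $\lambda$ |
| 3 | $y\in\mathfrak o$ or $y>\mathfrak o$ | $\mu y$ |
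| 4 | $y>\mathcal O$ | $-\mu y$ |
| 5 | $y>0$ | $y/\mu$ |
| 6 | $y\ge0$ | $-\nu$ |

**Lemma 2 (Classification).** *Every cut has the form $\gamma+t^eU_0$, where $\gamma\in\mathbb H$, $e\in\mathbb R$, and $U_0$ is in the table.*

*Proof.* Say that a set *straddles* the cut $U$ if it meets both $U$ and its complement. Some ball straddles. Balls are convex, so any two straddling balls intersect and are therefore nested. By spherical completeness they have a common point, which we translate to $0$. Let $e^*$ be the supremum of the exponents of the straddling balls. If $e^*=\infty$, the cut has type 5 or 6. Otherwise rescale so that $e^*=0$.

Suppose that $\mathcal O$ does not straddle. Every $t^{-\varepsilon}\mathcal O$ with $\varepsilon>0$ does, so $U$ contains all elements above $\mathcal O$ and none below it. The cut has type 2 or 4.

Suppose that $\mathcal O$ straddles, and let $r=\inf(U\cap\mathbb R)$. Then $U$ contains all elements above $r+\mathfrak o$ and none below it. Any two points of $r+\mathfrak o$ lie in a ball of positive exponent, so $r+\mathfrak o$ does not straddle. Hence $U-r$ has type 1 or 3. ∎

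**Definition 3 (Exclusion).** An affine function $\phi$ over $\mathbb H$ *excludes* the cut $U$ if there are no continuous germ $g$ and threshold $a\in\mathbb H\setminus U$ with the following properties: $U(g)=U$, and on $\{t:g(t)>a(t)\}$ the germ $g$ is locally Lipschitz with $\theta g\le\phi(g)$ almost everywhere.

**Lemma 3 (Exclusion).** *Let $\lambda\in\mathfrak o$, let $\mu>0$ be real, and let $\nu\in\mathbb H$ be positive. Then each $\phi$ in the table excludes its cut.*

*Proof.* Suppose that $g$ and a threshold exist. Choose a real $\varepsilon>0$ so small that $\lambda\le\varepsilon t^\varepsilon$, that $t^{1/\varepsilon}/\varepsilon\le\nu$, and that the element $a\notin U$ listed below is at least the given threshold.

| Type | $a$ | $\Phi(y)$ | $m\in U$ |
|---|---|---|---|
| 1 | $t^\varepsilon$ | $y-t^\varepsilon$ | $C/2$ |
| 2 | $-t^{-\varepsilon}$ | $y-t^\varepsilon$ | $C-1$ |
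| 3 | $-\varepsilon$ | $t^{-\mu}y$ | $-t^{\mu/2}$ |
| 4 | $1/\varepsilon$ | $t^{\mu}y$ | $t^{-\mu/2}$ |
| 5 | $0$ | $t^{-1/\mu}y$ | $t^{1+1/\mu}$ |
| 6 | $-t^{1/\varepsilon}$ | $y+t^{1/\varepsilon}$ | $0$ |

In every row, for small $t$, the function $\Phi(g)$ is nonincreasing on intervals where $g>a$, and $\Phi(a)$ is nondecreasing. Pick a small $t_1$ with $g(t_1)>a(t_1)$, and put $C=\Phi(g)(t_1)$. The difference $\Phi(g)-\Phi(a)$ cannot shrink as $t$ decreases from $t_1$. Hence $g>a$ and $\Phi(g)\ge C$ on all of $(0,t_1]$.

In rows 1, 4, 5 and 6 we have $\Phi(a)\ge0$, so $C>0$. In every row, $\Phi(g)\ge C$ now gives $g>m$ for small $t$. This contradicts $m\in U=U(g)$. ∎

### A.2 Sliding

Let $G:\mathbb H^n\to\mathbb H^n$ be continuous, quasimonotone, and semialgebraic over $\mathbb H$. By transfer, it gives a continuous quasimonotone map of $\mathbb R^n$ for each small $t$, so it can be applied to arbitrary germs. For $a\le b$ in $\mathbb H^n$ and affine functions $\phi_i$, define
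$$X=\{p\in[a,b]:\ G_i(p)\ge\phi_i(p_i)\text{ whenever }p_i>a_i\}.$$
This set is semialgebraic, closed and bounded, and it contains $a$. By quasimonotonicity it is closed under componentwise maximum. A maximizer of $\sum_ip_i$ is therefore its greatest element.

**Lemma 4 (Sliding).** *Let $w$ be a $C^1$ germ with $\theta w\le G(w)$, and put $U_i=U(w_i)$. Suppose that $a_i\notin U_i$, $b_i\in U_i$, and $\phi_i$ excludes $U_i$, for every $i$. Then the greatest element $q$ of $X$ satisfies $w\le q$.*

*Proof.* **Step 1: a monotone path from $q$ to $b$.** Put
$$\Omega=\{p\in[q,b]:\ G_i(p)\le\phi_i(p_i)\text{ whenever }p_i<b_i\}.$$
This set is semialgebraic, closed and bounded. It contains $b$ and is closed under componentwise minimum.

Let $p\in\Omega$ with $p\ne q$. Then $p\notin X$, so some $i$ has $p_i>a_i$ and $G_i(p)<\phi_i(p_i)$. For this $i$ we have $p_i>q_i$, since otherwise $G_i(p)\ge G_i(q)\ge\phi_i(q_i)=\phi_i(p_i)$. Lowering $p_i$ slightly stays in $\Omega$: the $i$-th inequality persists by continuity, and the others by quasimonotonicity. On each semialgebraically connected component of $\Omega$, a minimizer of $\sum_ip_i$ must therefore equal $q$.

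So $\Omega$ contains $q$ and is semialgebraically connected. Take a continuous semialgebraic path $\rho:[0,1]\to\Omega$ from $q$ to $b$, where $[0,1]\subset\mathbb H$, and put
$$\sigma_i(s)=\min_{s\le s'\le1}\rho_i(s').$$
Each $\sigma(s)$ is the minimum of $n$ points of $\Omega$. Thus $\sigma$ is a continuous, nondecreasing, semialgebraic path in $\Omega$ from $q$ to $b$.

**Step 2: a smooth piece of the path.** The sets $S_i=\{s:\sigma_i(s)\in U_i\}$ are upward closed in $[0,1]$, hence nested, and they contain $1$. Let $S$ be the smallest, and put $A=\{i:S_i=S\}$. We must show that $0\in S$, so suppose not.

Choose $\alpha\notin S$ and $\beta\in S$ such that $\alpha\in S_i$ for all $i\notin A$. Then
$$w\le\sigma(\beta),\qquad w_i\le\sigma_i(\alpha)\quad(i\notin A).\tag{4}$$
Any finite set can be removed from $(\alpha,\beta)$ by shrinking the interval while keeping these properties.

Off a finite set, $\sigma_i(s)$ is a root of a squarefree polynomial $P_i(s,Y)$ over $\mathbb H$. Shrink so that on $(\alpha,\beta)$ its leading coefficient and discriminant in $Y$ do not vanish, and $\sigma_i(s)$ is always its $k$-th real root for a fixed $k$. By transfer and the implicit function theorem, $\sigma_i$ becomes a real function of $(s,t)$ that is $C^1$ on $\alpha(t)<s<\beta(t)$ for small $t$. It is jointly continuous up to both boundary curves, because it is monotone and continuous in $s$ and its boundary values are continuous in $t$.

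Write $\theta\sigma_i=t\,\partial_t\sigma_i$, taken at fixed $s$. Implicit differentiation shows that $\partial_s\sigma_i$ and $\theta\sigma_i$ are again semialgebraic functions of $s$ over $\mathbb H$. For $i\in A$ we have $\sigma_i(\alpha)<\sigma_i(\beta)$. Shrinking until $\partial_s\sigma_i$ has constant sign therefore gives $\partial_s\sigma_i>0$. Define
$$\psi_i=\frac{\phi_i(\sigma_i)-\theta\sigma_i}{\partial_s\sigma_i}\qquad(i\in A),$$
and shrink once more, so that one index $j\in A$ satisfies $\psi_j\ge\psi_i$ on $(\alpha,\beta)$ for all $i\in A$.

For $i\in A$ and $\alpha\le s<\beta$ we have $\sigma_i(s)<b_i$. The definition of $\Omega$ and continuity give
$$G_i(\sigma(s))\le\phi_i(\sigma_i(s))\qquad(i\in A,\ \alpha\le s\le\beta).\tag{5}$$

**Step 3: reduction to one dimension.** For small real $t$ and $i\in A$, define $V_i(t)\in[\alpha(t),\beta(t)]$ by $\sigma_i(V_i)=\max(w_i,\sigma_i(\alpha))$. Put $V=\max_{i\in A}V_i$. These functions are continuous, and $w\le\sigma(V)$ by (4). At any time when $V_i=V>\alpha$, we have $w_i=\sigma_i(V)$. Quasimonotonicity and (5) then give
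$$\theta w_i\le G_i(w)\le G_i(\sigma(V))\le\phi_i(\sigma_i(V)).\tag{6}$$

We claim that $V<\beta$ for small $t$. Otherwise some $w_i$ with $i\in A$ equals $m=\sigma_i(\beta)$ at arbitrarily small times. Since $w_i\le m$, we get $U_i=U(m)$, and $\theta w_i=\theta m$ at those times. By (6), $\theta m\le\phi_i(m)$ at those times, and hence in $\mathbb H$. The germ $g=m$ then contradicts the assumption that $\phi_i$ excludes $U_i$.

On $\{V>\alpha\}$, the function $V$ is thus locally a maximum of $C^1$ functions, so it is locally Lipschitz. Wherever it is differentiable, $\theta V=\theta V_i$ for each $i$ with $V_i=V$. The chain rule and (6) give $\theta V\le\psi_i(V)\le\psi_j(V)$. So the continuous germ $g=\sigma_j(V)$ satisfies
$$\theta g=\theta\sigma_j+\partial_s\sigma_j\cdot\theta V\le\phi_j(g)$$
almost everywhere on $\{g>\sigma_j(\alpha)\}$, where it is locally Lipschitz.

Finally, let $s\in[\alpha,\beta]\subset\mathbb H$. Then $g\le\sigma_j(s)$ holds if and only if $V\le s$. This holds if and only if $s\in S$, that is, if and only if $\sigma_j(s)\in U_j$. Hence $U(g)=U_j$, while $\sigma_j(\alpha)\notin U_j$. This contradicts the assumption that $\phi_j$ excludes $U_j$. ∎

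### A.3 Majorization

**Lemma 5 (Finitely Many Exponents).** *Let $F:D\to\mathbb H$ be semialgebraic over $\mathbb H$, where $D\subseteq\mathbb H^k$. Then $v$ takes finitely many values on the nonzero elements of $F(D\cap\mathbb R^k)$.*

*Proof.* Describe the graph by sign conditions on finitely many polynomials $P(c,Y)$. Each value $y=F(c)$ is a root of one of them that does not vanish identically in $Y$, since otherwise the sign conditions would hold on an interval around $y$. For real $c$, the coefficients $d_l$ of these polynomials in $Y$ lie in a fixed finite-dimensional $\mathbb R$-subspace of $\mathbb H$. Elements with distinct valuations are linearly independent, so the $v(d_l)$ range over a finite set. A nonzero root $y$ satisfies $v(d_l)+l\,v(y)=v(d_{l'})+l'v(y)$ for some nonzero $d_l,d_{l'}$ with $l\ne l'$. This leaves finitely many possibilities for $v(y)$. ∎

*Proof (Theorem 4).* By Lemma 2, we can substitute $z_i=\gamma_i+t^{e_i}w_i$ so that each $U_i=U(w_i)$ is in the table. The inequality $z'\le\eta(z,t)$ becomes $\theta w\le G(w)$, where
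$$G_i(w)=t^{-e_i}\big(t\,\eta_i(z,t)-\theta\gamma_i\big)-e_iw_i.$$
This map is continuous, quasimonotone, and semialgebraic over $\mathbb H$. Transform $b$ in the same way. It suffices to find $p\in\mathbb H^n$ with $w\le p\le b$ and $\theta p\le G(p)$.

Lower $b_i$ within $U_i$ so that it is real for types 1 and 2, negative for type 3, and zero for type 6. Fix any $a_i\notin U_i$.

**Step 1: removing $\nu$.** Let $\lambda\in\mathfrak o$, and let $\mu>0$ be real. For $\nu>0$, let $q^\nu$ be the greatest element of $X$, formed with the functions $\phi_i$ of the table. Lemmas 3 and 4 give $w\le q^\nu$. If $i$ has type 6, then $q_i^\nu=0$. For $0<\nu'<\nu$ we have $q^{\nu'}\le q^\nu$, so
$$G_i(q^\nu)\ge G_i(q^{\nu'})\ge-\nu'.$$
As $\nu'$ is arbitrary, $G_i(q^\nu)\ge0$. Thus $q^\nu$ also lies in the set $X$ formed with $\nu=0$.

From now on put $\nu=0$. Write $X(\lambda,\mu,b)$ for this set and $q(\lambda,\mu,b)$ for its greatest element, for arbitrary $\lambda$ and positive $\mu$ in $\mathbb H$. We have shown that
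$$w\le q(\lambda,\mu,b)\qquad\text{for }\lambda\in\mathfrak o\text{ and real }\mu>0.\tag{7}$$
The same argument applies to every upper corner $b'$ with $w\le b'\le b$.

**Step 2: choosing real $\mu$ and $\lambda$.** The map $q(\cdot,\cdot,b)$ is semialgebraic. By Lemma 5, the valuations of its nonzero components at real arguments form a finite set $E$. Fix a real $\mu>0$ with $\mu<|e|<1/\mu$ for all nonzero $e\in E$.

Consider the set of positive $\lambda\in\mathbb H$ for which
$$q_i(\lambda,\mu,b)\ge\lambda\ \text{ for all $i$ of type 1},\qquad q_i(\lambda,\mu,b)\ge-1/\lambda\ \text{ for all $i$ of type 2}.$$
It is semialgebraic, so it is a finite union of points and intervals. By (7) it contains all positive infinitesimals, and these have no supremum in $\mathbb H$. It therefore contains a positive real $\lambda$. Fix this $\lambda$, and put $p=q(\lambda,\mu,b)$. Then $p_i\in U_i$ for types 1 and 2.

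**Step 3: $w\le p$.** Let $b'$ agree with $p$ in the coordinates of types 1 and 2, and with $b$ elsewhere. By (7), the point $p'=q(0,\mu,b')$ satisfies $w\le p'$. We claim that $r=\max(p,p')$ lies in $X(\lambda,\mu,b)$.

For types 1 and 2 we have $r_i=p_i$, so $G_i(r)\ge G_i(p)\ge\lambda$. For the other types, $p$ and $p'$ satisfy the same $i$-th condition, and quasimonotonicity passes it to $r$. This proves the claim. Since $p$ is the greatest element, $w\le p'\le p$.

**Step 4: $p$ is a subsolution.** As $p_i\in U_i$, we have $p_i>a_i$, and so $G_i(p)\ge\phi_i(p_i)$ for every $i$. It remains to check $\theta p_i\le\phi_i(p_i)$, which follows from (1) and the choice of $\mu$.

- Types 1 and 2: $p_i$ is bounded, so $\theta p_i$ is infinitesimal and less than $\lambda$.
- Type 3: $p_i$ is a negative infinitesimal, so $v(p_i)>\mu$ and $\theta p_i<\mu p_i$.
- Type 4: $p_i$ is positive and infinite, so $v(p_i)<-\mu$ and $\theta p_i<-\mu p_i$.
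- Type 5: $p_i>0$ and $v(p_i)<1/\mu$, so $\theta p_i<p_i/\mu$.
- Type 6: $p_i=0$, so $\theta p_i=0=\phi_i(p_i)$.

Hence $\theta p\le G(p)$. ∎

### A.4 Undecidability of Forward Uniqueness

*Proof (Theorem 3).* It is undecidable whether a polynomial $P\in\mathbb Z[\omega_1,\dots,\omega_k]$ has an integer root [11]. Given $P$, put $\omega_0=1$ and $\Lambda=\operatorname{diag}(\omega_0,\dots,\omega_k)$. Let $K\subseteq\mathbb R^k\times\mathbb C^{k+1}$ be the closed set of all $(\omega,W)$ with
$$P(\omega)=0,\qquad|W_j|=1,\qquad|\operatorname{Im}W_j|\le|\omega_j|\,|\operatorname{Im}W_0|\qquad(0\le j\le k).$$
The function $\chi=\max(0,1-\operatorname{dist}(\cdot,K))$ is Lipschitz and semialgebraic. If $K$ is empty, take $\chi=0$. Consider the system
$$\omega'=0,\qquad Z'=\begin{cases}\chi(\omega,Z/t^2)\,(2+\mathrm i\Lambda)Z/t&t>0,\\0&t\le0.\end{cases}$$
A formula defining it is computable from $P$.

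Where the right-hand side is nonzero, $|Z|\le(1+\sqrt{k+1})\,t^2$. It is therefore $O(t)$, locally uniformly in $\omega$, and hence continuous. It is locally Lipschitz except at points with $t=0$ and $Z=0$. So forward uniqueness fails exactly when, for some $\omega$, a solution with $Z(0)=0$ becomes nonzero.

If $\omega$ is an integer root of $P$, then $Z_j=t^2\exp(\mathrm i\omega_j\log t)$ is such a solution, because $|\sin\omega_js|\le|\omega_j||\sin s|$ for integer $\omega_j$.

Conversely, let $Z$ be such a solution, and put $s=\log t$ and $W=Z/t^2$. Since $Z'=O(t)$, the function $W$ is bounded as $s\to-\infty$. It is a nonzero solution of the locally Lipschitz autonomous system
$$\frac{dW}{ds}=(2\chi-2+\mathrm i\chi\Lambda)W.$$
Thus $\frac d{ds}\log|W|=-2(1-\chi)$, and boundedness makes $1-\chi$ integrable at $-\infty$. This function is Lipschitz in $s$, so it tends to $0$. The $\alpha$-limit set of $W$ is therefore a nonempty compact invariant set on which $\chi=1$.

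This set contains a complete orbit $W_j=\exp(\mathrm i(\omega_js+\varphi_j))$ with $(\omega,W)\in K$. In particular, $P(\omega)=0$. Moreover, $\sin(\omega_js+\varphi_j)=0$ whenever $s+\varphi_0\in\pi\mathbb Z$. Two consecutive such values of $s$ give $\omega_j\in\mathbb Z$.

The system is thus forward unique if and only if $P$ has no integer root. ∎
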